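# Dual Feasible Bases for Distributions with Given Marginals and Covariances in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the expectation of a function of $d$ discrete random variables, each with at least three possible values, whose marginals and covariances are known. The third-order mixed divided differences of the function have prescribed signs. A basis of the resulting linear program is called universal if it is dual feasible for all such functions and all increasing supports. Hou and Prékopa gave examples for $d=2,3$. For $d=2$ we find all universal bases: an $m\times n$ grid has $\binom{m+n-2}{m-1}$ of them for each sign pattern. For every $d$ we characterize the universal bases that are hereditary, meaning that their projections are again bases. Every sign pattern admits a hereditary universal basis if and only if $d\le4$. As $d\to\infty$, the number of patterns that admit one is $d^{(1/2+o(1))d^2}$.

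**Keywords:** distributions with given marginals, covariance constraints, dual feasible bases, higher-order convexity, maximum classes.

## 1 Introduction

Let $X=(X_1,\dots,X_d)$ take values in $Z=Z_1\times\dots\times Z_d$, where $Z_i$ is a set of $n_i$ real numbers. If the univariate marginals and the covariances are known, the best lower bound for $E\,g(X)$ is the value of the linear program

$$
\begin{array}{ll}
\min & \sum_{x\in Z}g(x)\pi(x)\\
\text{subject to} & \sum_{x:\,x_i=t}\pi(x)=P(X_i=t),\quad t\in Z_i,\ i=1,\dots,d,\\
&\sum_{x\in Z}x_ix_j\,\pi(x)=E(X_iX_j),\quad i<j,\\
&\pi\ge0 .
\end{array}\tag{1}
$$

Each dual feasible basis gives a lower bound for this value, and also for the entries of $g$ outside the basis. Upper bounds follow on replacing $g$ by $-g$.

Without the covariance constraints the Monge property leads to a complete solution; see Hoffman (1963) and Bein et al. (1995). Hou and Prékopa (2005, Theorems 3.1, 5.1, 5.2) treated (1) under sign conditions on the third-order mixed divided differences. They found one basis for each sign pattern when $d=2$, and bases for half of the 128 patterns when $d=3$. Mádi-Nagy and Prékopa (2004) and Mádi-Nagy (2009) derived dual feasible bases of multivariate discrete moment problems from Newton-type interpolation, assuming a common sign for the differences of a given total order. Mádi-Nagy and Prékopa (2011) applied that method to given marginals and mixed moments. The hook of Section 2 and the equal-sign cases of Theorem 5.2 are bases of that type, and we do not claim them as new.

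We ask which bases are dual feasible by virtue of the signs alone. We call these *universal*. A basis is *hereditary* if its projections are bases too, as is the case for all those of Hou and Prékopa. Assuming $n_i\ge3$, we prove three things.

First, we list all universal bases for $d=2$ (Theorem 2.1). Secondly, for every $d$ and every sign pattern we give a necessary and sufficient combinatorial condition for a set to be a hereditary universal basis (Theorem 4.1, the main result). Thirdly, we construct such bases in every dimension and determine how many patterns have one (Theorems 5.1–5.4). The answer is governed by the extremal families of the Sauer–Shelah lemma.

For $d\ge3$ heredity is a real restriction. Our classification and nonexistence statements do not cover non-hereditary bases.

The rest of this section fixes the terminology. Section 2 treats two variables, Section 3 contains three lemmas, and Section 4 proves the main theorem. Section 5 is about existence, and Section 6 gives examples.

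### 1.1 Higher-Order Convexity and Sign Patterns

A *sign pattern* $\sigma$ consists of a sign $\sigma_{ij}=\pm1$ for each ordered pair of distinct subscripts and a sign $\sigma_T=\pm1$ for each three-element set $T$. Let $K_\sigma$ be the cone of functions $g$ on $Z$ such that:

- every divided difference of order two in $x_i$ and one in $x_j$ is zero or has sign $\sigma_{ij}$;
- every divided difference of order one in each variable of $T$ is zero or has sign $\sigma_T$.

The remaining variables are held at arbitrary values. The *reflection* $x_i\to-x_i$ reverses the signs $\sigma_{ji}$ and the signs $\sigma_T$ with $i\in T$, and no others.

A function is *additive* if it is a sum of univariate functions. A *line in direction $i$* is obtained by fixing all variables but $x_i$, and an *$(i,j)$-plane* by fixing all but $x_i,x_j$. An *interval* is a set of consecutive points of $Z_i$. Two intervals *overlap* if they share at least two points.

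### 1.2 Universal and Hereditary Bases

The rows of (1) span the space $V$ generated by the additive functions and the products $x_ix_j$. Its dimension is
$$r=1+\sum_i(n_i-1)+\binom d2 .$$
A set $B\subset Z$ is a *basis* if every $g$ agrees on $B$ with exactly one function $Pg\in V$. It is *dual feasible* for $g$ if the reduced cost $g-Pg$ is nonnegative. In that case $E\,g(X)\ge E\,Pg(X)$, and the right side is determined by the data.

As in Hou and Prékopa's theorems, we specify $B$ by the ranks of the coordinates of its points, so that the supports may vary. We call $B$ *universal for $\sigma$* if, for all supports of the given sizes, it is a dual feasible basis for every $g\in K_\sigma$. Since $K_\sigma+V=K_\sigma$, dual feasibility for all of $K_\sigma$ means that every $h\in K_\sigma$ vanishing on $B$ is nonnegative.

For a set $S$ of subscripts, let $B_S$ be the projection of $B$. Define $Z_S,V_S,r_S$ by using only the variables in $S$. If $B$ is a basis, no nonzero member of $V_S$ vanishes on $B_S$, so $|B_S|\ge r_S$. In particular, every value of every variable occurs in $B$.

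The basis is *hereditary* if $|B_S|=r_S$ for all nonempty $S$. Equivalently, $Pg\in V_S$ whenever $g$ depends only on $x_S$. Thus the bound uses no data on variables that $g$ does not involve. Projections of a hereditary universal basis are hereditary and universal.

### 1.3 Monge Arrays and Maximum Classes

An *ordered sequence* in a two-dimensional grid is a maximal chain in the coordinatewise order. We use the following form of Hoffman's theorem (Hou and Prékopa 2005, Theorem 2.1): a function with nonpositive $(1,1)$-order divided differences that vanishes on an ordered sequence is nonnegative.

Suppose that $C\subset\{-1,1\}^d$ omits, on each triple $T$, some vector $f^T\in\{-1,1\}^T$. Then $|C|\le1+d+\binom d2$ (Sauer 1972). If equality holds, $C$ is a *maximum class* (of VC dimension two).

Each projection $C_S$ of a maximum class has $1+|S|+\binom{|S|}2$ elements (see Floyd and Warmuth 1995). Hence $f^T$ is unique and $C$ contains an edge of the cube in every direction. We call $\prod_{i\in T}f^T_i$ the *parity* of $C$ on $T$. The sign vectors of the cells cut out by $d$ lines in general position in the plane form a maximum class (see Gärtner and Welzl 1994).

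## 2 The Two-Dimensional Case

In this section $Z_1=\{x_1<\dots<x_m\}$, $Z_2=\{y_1<\dots<y_n\}$, and $r=m+n$. Columns have fixed $x$ and rows have fixed $y$. We take $\sigma_{12}=\sigma_{21}=1$. The definitions and results for the other three patterns are obtained by reflection.

Choose a cell $(a,c)$ with $a<x_m$ and $c<y_n$. A *kite* consists of an ordered sequence from $(x_1,y_1)$ to $(a,c)$, the cells $(x,y_n)$ with $x\ge a$, and the cells $(x_m,y)$ with $y\ge c$. The *hook* consists of the first row, the first column and $(x_2,y_2)$. The basis of Hou and Prékopa is the kite with $(a,c)=(x_1,y_1)$.

```
. . . ● ● ●        ● . . . . .
. . . . . ●        ● . . . . .
. ● ● ● . ●        ● . . . . .
. ● . . . .        ● ● . . . .
● ● . . . .        ● ● ● ● ● ●
```
Figure 2.1. A kite and the hook.

Join two cells when they share a row or a column, and consider circuits of alternately horizontal and vertical segments. Each of the above sets has $m+n$ cells, is connected, and has just one circuit, a rectangle $\{a,a'\}\times\{c,c'\}$ with $a<a'$, $c<c'$. The following properties can be read from the definitions. They hold for $m,n\ge2$, and also with rows and columns interchanged.

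**(F1)** The rectangle contains a corner of the grid. Its two columns are the only ones in which the cells of the set span an interval overlapping $[c,c']$.

**(F2)** Cells with $a<x<a'$ have $y=c'$. Cells with $x\notin[a,a']$ have $y\le c$.

**(F3)** If the first or last column misses the rectangle, exactly one of its two end cells is in the set. That cell is alone in its column or in its row. If it is alone in its column, deleting the column leaves a kite or a hook.

**Theorem 2.1.** *Let $m,n\ge3$. The universal bases are exactly the kites and the hook. Their number is $\binom{m+n-2}{m-1}$.*

*Proof.* Let $B$ be a kite or the hook. A member of $V$ vanishing on $B$ has no $xy$ term, because of the rectangle, and then it is zero by connectedness. So $B$ is a basis.

Let $h\in K_\sigma$ vanish on $B$, and let $\rho(s,s';t,t')$ be its $(1,1)$-order divided difference on $\{s,s'\}\times\{t,t'\}$. It is nondecreasing in each argument and is zero on the rectangle. For the hook, and $x>x_1$, $y>y_1$,
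$$h(x,y)=(x-x_1)(y-y_1)\rho(x_1,x;y_1,y)\ge0 .$$
For a kite, and $a\le x<x_m$, $c\le y<y_n$,
$$h(x,y)=(x_m-x)(y_n-y)\rho(x,x_m;y,y_n)\ge0 .$$
On the quadrant $x\le a$, $y\le c$ we have $\rho\le0$, so $h\ge0$ there by Hoffman's theorem. For $x<a$, $y>c$,
$$h(x,y)=h(x,c)+h(a,y)-(a-x)(y-c)\rho(x,a;c,y)\ge0 .$$
The case $x>a$, $y<c$ is symmetric. Thus $B$ is universal.

Conversely, let $B$ be universal. It meets every row and column and is connected, since otherwise a nonzero additive function would vanish on it. Having $m+n$ cells, it contains exactly one circuit.

For convex $\varphi$, the reduced cost of $\varphi(x)y\in K_\sigma$ is $\psi(x)y$ plus an additive function, where $\psi(x)=\varphi(x)-\lambda(\varphi)x$. Adding its values at $(x,y')$ and $(x',y)$ gives
$$(\psi(x')-\psi(x))(y'-y)\le0\qquad\text{for }(x,y),(x',y')\in B.\tag{2}$$

A horizontal line between consecutive rows crosses the circuit an even number of times. So each column $x$ of the circuit has a partner $x'$ whose vertical segment overlaps its own. By (2), $\psi(x)=\psi(x')$, that is, $\lambda(\varphi)=(\varphi(x')-\varphi(x))/(x'-x)$ for all convex $\varphi$. Convex functions span all functions, so only one pair $\{x,x'\}$ can occur. The circuit is therefore a rectangle $\{a,a'\}\times\{c,c'\}$.

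For every convex $\varphi$ vanishing at $a$ and $a'$, we now have
$$\varphi(x)>\varphi(x')\ \Longrightarrow\ y\le y'\qquad\text{for }(x,y),(x',y')\in B,\tag{3}$$
and the same holds with the variables interchanged.

Take $\varphi$ strictly convex. Then cells with $x\notin[a,a']$ have $y\le c$, and cells with $y\notin[c,c']$ have $x\le a$. A cell with $a<x<a'$ has $y\ge c'$, and hence $y=c'$. Likewise a cell with $c<y<c'$ has $x=a'$.

If $a'=x_m$ and $c'=y_n$, all cells outside $[a,a']\times[c,c']$ lie in the quadrant $x\le a$, $y\le c$. By (3) the cells in this quadrant form a chain. So $B$ is contained in a kite, and equals it by counting.

Otherwise we may suppose that $a'<x_m$. A cell of $B$ in the last column has $y\le c$, and $y<c$ would force $x_m\le a$. So $(x_m,c)\in B$. Applying (3) to $\max(x-a',0)$ gives $c=y_1$. If a row lay strictly between $c$ and $c'$, the transposed form of (3) would give $x_m\le a'$. Hence $c'=y_2<y_n$. By symmetry $a=x_1$ and $a'=x_2$, and $B$ is the hook.

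Finally, the number of kites is $\sum_{p=0}^{m-2}\sum_{q=0}^{n-2}\binom{p+q}p=\binom{m+n-2}{m-1}-1$. □

The necessity proof used only one choice of supports. So the list is the same when the supports are fixed.

## 3 A Remainder Formula and the Structure of Hereditary Bases

In this section $n_i\ge2$. Given a point $w^T\in Z_T$ for each triple $T$, we write
$$\omega_T(x)=\prod_{i\in T}(x_i-w_i^T).$$
The first lemma is a Newton-type expansion in which each triple has its own centre.

**Lemma 3.1.** *Suppose that for each pair $i,j$ there is an $(i,j)$-plane $\Pi_{ij}$ on which all the $\omega_T$ vanish. Then every function $h$ can be written as*
$$h(x)=\phi(x)+\sum_T\omega_T(x)\theta_T(x),\tag{4}$$
*where $\phi$ is a sum of bivariate functions and each value $\theta_T(x)$ is a divided difference of $h$ of order one in each variable of $T$. If $h$ is additive on every $\Pi_{ij}$, then $\phi$ is additive.*

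*Proof.* We use induction on $d$, the case $d=2$ being trivial. For $i<j<d$, let $\Pi'_{ij}$ be the projection of $\Pi_{ij}$ on the first $d-1$ variables. Applying the induction hypothesis for each fixed $x_d$ gives
$$h=G+\sum_{T\not\ni d}\omega_T\theta_T,\qquad G=\sum_{i<j<d}G_{ij}(x_i,x_j,x_d),$$
and $G=h$ on each $\Pi'_{ij}\times Z_d$.

Let $T=\{i,j,d\}$. Form the alternating sum of $G_{ij}$ over the eight corners of the box spanned by $w^T$ and $x_T$. It equals $G_{ij}(x_T)$ plus bivariate functions of $x_T$. When the box is placed in $\Pi'_{ij}\times Z_d$, this sum annihilates the other terms of $G$. So it equals the corresponding sum for $h$, which is $\omega_T(x)$ times a divided difference of $h$. This proves (4).

Since $\phi=h$ on $\Pi_{ij}$, additivity of $h$ there makes the $(i,j)$ term of $\phi$ additive. □

In the next two lemmas, $d\ge3$ and $B$ is a hereditary basis whose two-dimensional projections $B_{ij}$ are kites or hooks, up to reflections.

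**Lemma 3.2.** *For each pair $i,j$, some $(i,j)$-plane $\Pi_{ij}$ contains four points of $B$ that project onto the rectangle of $B_{ij}$.*

*Proof.* The coefficient of $x_ix_j$ in $Pg$ has the form $\sum_{b\in B}\nu(b)g(b)$ with $\nu\ne0$. By heredity it vanishes if $g$ is independent of $x_i$ or of $x_j$. So $\nu$ sums to zero on every line in direction $i$ or $j$. In an $(i,j)$-plane where $\nu$ is not zero, its support therefore contains a circuit. This circuit projects onto the only circuit of $B_{ij}$. □

Denote these four points by $R_{ij}=R_{ji}$. Let $I_{ij}\subset Z_i$ be the interval spanned by their $i$-th coordinates, and put
$$J_i=\bigcup_{j\neq i}I_{ij},\qquad J=J_1\times\dots\times J_d .$$
From now on, for $T=\{i,j,l\}$, the number $w^T_l$ is the value of $x_l$ on $\Pi_{ij}$. Let $h_T$ be the reduced cost of $\sigma_T\prod_{i\in T}x_i$.

**Lemma 3.3.** *Suppose that $h_T\ge0$ for all $T$. Then, for $T=\{i,j,l\}$:*

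*(a) $I_{ij}$ and $I_{il}$ overlap, and $w^T_i$ is an end of $I_{ij}$, of $I_{il}$ and of the interval $J_i$.*

*(b) $h_T=\sigma_T\omega_T+u_i(x_i)+u_j(x_j)+u_l(x_l)$, where each $u_k$ is convex, nonnegative, and zero on $J_k$.*

*(c) $\sigma_T\omega_T\ge0$ on $J$, and $\omega_T$ vanishes on $B\cap J$ and on every plane $\Pi_{km}$. Every $R_{km}$ lies in $J$.*

*Proof.* Let $T=\{1,2,3\}$ and $w=w^T$. By heredity $h_T-\sigma_T\omega_T\in V_T$. This function vanishes on $R_{12},R_{13},R_{23}$, so it is additive. Write
$$h_T=\sigma_T\omega_T+u_1+u_2+u_3-\kappa,\qquad\min u_i=0 .$$

On a line in direction 1, $h_T$ is $u_1$ plus an affine function, and it attains its minimum at every point of $B$ on that line. Every value of $x_1$ occurs in $B$, so $u_1$ is convex. It is also affine between any two points of $B$ on such a line, and hence on every $I_{1m}$.

Along the sides of $R_{12}$ and $R_{13}$ we have $\omega_T=0$. So the interval $E_1=\{u_1=0\}$ contains $I_{12}$ and $I_{13}$. The same holds for $E_2$ and $E_3$. Evaluating $h_T$ on the three rectangles gives $u_i(w_i)=\kappa$ for $i=1,2,3$.

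By (F1) we have two alternatives, valid for every ordering of the three subscripts.

- If $I_{12}$ and $I_{13}$ overlap, then $w_2$ is an end of $I_{21}$. Indeed, $R_{13}$ supplies two cells of $B_{12}$ with $x_2=w_2$ that span $I_{13}$.
- If they do not overlap, they contain opposite ends of $Z_1$, and $E_1=Z_1$.

In either case $\kappa=0$, so $w_i\in E_i$. Since $\sigma_T\omega_T=h_T\ge0$ on $E_1\times E_2\times E_3$, each $w_i$ is an end of $E_i$. After reflections, $w_i=\min E_i$.

Suppose that $I_{12}$ and $I_{13}$ do not overlap. Then $w_1=\min Z_1$, and we may assume that $w_1\in I_{12}\setminus I_{13}$. By the first alternative, $I_{31}$ and $I_{32}$ do not overlap either, so $w_3=\min Z_3$. In $B_{13}$, the column $x_1=w_1$ misses the rectangle and contains two cells coming from $R_{23}$. The row $x_3=w_3$ contains the corner $(w_1,w_3)$ and a second cell, both coming from $R_{12}$. This contradicts (F3).

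Thus the intervals overlap, and $w_1$ is an end of $I_{12}$ and of $I_{13}$. This applies to all triples, so every $I_{1m}$ overlaps $I_{12}$. As $u_1$ is affine on $I_{1m}$, it is zero there. Hence $w_1\in J_1\subset E_1$, and (a) and (b) follow.

By (a), $R_{km}\subset J$. By (b), $h_T=\sigma_T\omega_T$ on $J$. So $\omega_T$ vanishes on $B\cap J$, and in particular on $R_{km}$. Being affine in each variable, it vanishes on all of $\Pi_{km}$. □

## 4 Covariance Constraints in the $d$-Dimensional Case

Let $w\in Z_T$ and $i\in T$. A *half-space at $w$* is a set $\{x:x_i\ge t\}$ with $t\in Z_i$, $t>w_i$, or a set $\{x:x_i\le t\}$ with $t\in Z_i$, $t<w_i$. Its sign is $+1$ in the first case and $-1$ in the second. An *octant at $w$* is the intersection of three half-spaces, one for each variable in $T$. Its sign is the product of their signs.

**Theorem 4.1.** *Let $d\ge3$, let all $n_i\ge3$, and let $\sigma$ be any sign pattern. A set $B\subset Z$ is a hereditary universal basis for $\sigma$ if and only if the following conditions hold.*

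*(i) $|B|=r$.*

*(ii) Each $B_{ij}$ is a kite or the hook for the signs $\sigma_{ij},\sigma_{ji}$.*

*(iii) For each triple $T$ there is a point $w\in Z_T$ such that every octant at $w$ of sign $\sigma_T$ misses $B$, and every octant at $w$ of sign $-\sigma_T$ contains the same points of $B$ as one of its three half-spaces.*

Let $\delta_H$ be the length of the gap in $Z_i$ between a half-space $H$ and its complement. For an octant $O$, let $\delta_O$ be the product of its three gap lengths. Since $x_i-w_i=\sum_H\operatorname{sgn}(H)\delta_H\mathbf 1_H(x)$, we have
$$\prod_{i\in T}(x_i-w_i)=\sum_O\operatorname{sgn}(O)\,\delta_O\,\mathbf 1_O(x).\tag{5}$$

*Proof of necessity.* Condition (i) is clear, and (ii) follows from Theorem 2.1. Lemma 3.3 applies for all supports. We prove (iii) with $w=w^T$.

An octant $O$ at $w$ misses the three rectangles $R_{ij}$ with $i,j\in T$. Hence $P\mathbf 1_O\in V_T$ is additive, and as an array it does not depend on the supports. Put $v_O=-\sigma_T\operatorname{sgn}(O)P\mathbf 1_O$. By (5), the function $\sum_{i\in T}u_i$ of Lemma 3.3 equals $\sum_O\delta_Ov_O$.

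Give the three gaps of $O$ length one and let all other gaps tend to zero. In the limit we obtain
$$v_O\ge0,\qquad v_O(w)=0,\qquad h_O:=\sigma_T\operatorname{sgn}(O)\mathbf 1_O+v_O\ge0 .$$
Also $h_O=0$ on $B$. If $\operatorname{sgn}(O)=\sigma_T$, then $h_O>0$ on $O$, so $O$ misses $B$.

Otherwise write $O=\bigcap_{i\in T}H_i$ and $v_O=\sum_{i\in T} v_i(x_i)$ with $v_i\ge0$. Moving $x_i$ within $H_i$ does not change $\mathbf 1_O$. Every value of $x_i$ occurs at a point of $B$, where $h_O$ is minimal. So $v_i$ is constant on $H_i$. As $h_O\ge0$ on $O$, one of these three constants is positive. For that $i$ we have $h_O>0$ on $H_i\setminus O$, and so $B\cap H_i=B\cap O$. □

The next lemma is the main step in the proof of sufficiency.

**Lemma 4.1.** *Let $d\ge3$ and $n_i\ge2$. Let $B$ be a hereditary basis satisfying (iii) whose two-dimensional projections are kites or hooks, up to reflections. Suppose that $h$ vanishes on $B$, is additive on every $\Pi_{ij}$, and satisfies the sign conditions $\sigma_T$ for all triples. Then $h\ge0$.*

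*Proof.* By (iii), each function $\sigma_T\operatorname{sgn}(O)\mathbf 1_O$ becomes nonnegative and zero on $B$ when we add to it either zero or the indicator of a half-space. By (5), $h_T$ is therefore nonnegative and equals $\sigma_T\prod_{i\in T}(x_i-w_i)$ plus an additive function. Its mixed differences over the rectangles vanish, which shows that $w=w^T$. So Lemma 3.3 applies.

We use induction on $|Z|$. If $J=Z$, then Lemmas 3.1 and 3.3(c) give $h=\phi+\sum_T\omega_T\theta_T$, where $\phi$ is additive and the other terms are nonnegative and zero on $B$. Thus $\phi$ vanishes on $B$, so $\phi=0$ and $h\ge0$. Assume now that $J\ne Z$.

*Step 1: finding a point to remove.* Call a slice $\{x_i=z\}$ *outer* if $z$ is an end of $Z_i$ not in $J_i$. Choose an outer slice containing the fewest points of $B$, say $\{x_1=z\}$.

Suppose that two of its points in $B$ differ in $x_j$. By (F3) for $B_{1j}$, there is an end $z'$ of $Z_j$ with
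$$B\cap\{x_j=z'\}\subsetneq B\cap\{x_1=z\}.$$
If $z'$ were in $J_j$, it would be an end of some $I_{jm}$. The left side would then contain a point of $R_{jm}\subset J$, which is impossible as $z\notin J_1$. So $\{x_j=z'\}$ is an outer slice with fewer points, a contradiction.

The slice therefore contains a single point $b=(z,b')$ of $B$. By (F3), $b$ is a corner of $Z$. After reflections, every coordinate of $b$ is minimal.

*Step 2: removing it.* Delete the slice to obtain a grid $Z'$ and the set $B'=B\setminus\{b\}$. Then $B'$ is a basis for $Z'$. If $1\in S$, both $|B_S|$ and $r_S$ drop by one. If $1\notin S$, then $r_S\le|B'_S|\le|B_S|=r_S$, so $B'_S=B_S$. Thus $B'$ is hereditary. It satisfies the other hypotheses by (F3), with the same rectangles and the same points $w^T$. By induction, $h\ge0$ on $Z'$.

Let $z^+$ be the successor of $z$ in $Z_1$. Since $B'_S=B_S$ for $S=\{2,\dots,d\}$, the line through $b$ in direction 1 contains another point of $B$. Each $h_T$ is convex and nonnegative on this line, so it vanishes at $(z^+,b')$. For large $M$, the function $M\sum_Th_T-h$ also satisfies the hypotheses, and so it is nonnegative on $Z'$. Hence $h(z^+,b')=0$.

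It remains to show that
$$\Delta(y)=h(z,y)-h(z^+,y),\qquad y\in Z_2\times\dots\times Z_d,$$
is nonnegative. We know that $\Delta(b')=0$.

*Step 3: consequences of (iii).* Let $L_j$ be the line onto which $\Pi_{1j}$ projects when $x_1$ is dropped. The function $\Delta$ is constant on $L_j$. Let $p_{jl}$ be the value of $y_l$ on $L_j$. For $T=\{1,j,l\}$ we have $w^T_l=p_{jl}$ and $w^T_j=p_{lj}$.

The slice $\{x_1=z\}$ is a negative half-space at $w^T$. By (iii), an octant formed with it has sign $-\sigma_T$ exactly when it meets $B$. This happens exactly when it contains $b$, that is, when its other two half-spaces are both negative. If $\sigma_T=1$, those two cannot both be positive. If $\sigma_T=-1$, neither can be negative. Therefore
$$
\begin{aligned}
\sigma_{1jl}=1&\ \Longrightarrow\ p_{jl}=\max Z_l\ \text{ or }\ p_{lj}=\max Z_j,\\
\sigma_{1jl}=-1&\ \Longrightarrow\ p_{jl}=\min Z_l\ \text{ and }\ p_{lj}=\min Z_j .
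\end{aligned}\tag{6}
$$

*Step 4: ordering the variables.* Put $D=L_2\cup\dots\cup L_d$ and $D_j=\{y\in D:y_j=\max Z_j\}$. By Lemma 3.3(c), $(y_j-p_{lj})(y_l-p_{jl})=0$ on $D$.

Suppose that $\sigma_{1jl}=1$ and $p_{jl}\ne\max Z_l$. Then $p_{lj}=\max Z_j$ by (6), so $D_l\subset D_j$. The inclusion is strict, because the upper end of $L_j$ lies in $D_j\setminus D_l$.

List the variables in nonincreasing order of $|D_j|$. It follows that $p_{jl}=\max Z_l$ whenever $\sigma_{1jl}=1$ and $l$ precedes $j$.

Now move from $b'$ to an arbitrary $y$ by raising the coordinates one at a time in this order. Compare the increment of $\Delta$ in direction $j$ with the corresponding increment on $L_j$, which is zero. For each other variable $l$ there are two cases.

- If $\sigma_{1jl}=-1$, the increment is nondecreasing in the $l$-th coordinate. That coordinate is at least $p_{jl}=\min Z_l$.
- If $\sigma_{1jl}=1$, the increment is nonincreasing in the $l$-th coordinate. That coordinate is at most $p_{jl}$, because either it is still minimal or $p_{jl}=\max Z_l$.

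So every increment is nonnegative, and $\Delta(y)\ge0$. □

*Proof of sufficiency in Theorem 4.1.* The functions of $x_S$ are spanned by products of indicators $\mathbf 1\{x_i\ge t\}$ in distinct variables of $S$. A product of three nonconstant indicators equals $\pm\mathbf 1_O$, for an octant at the point given by (iii), plus products with fewer factors. On $B$, the function $\mathbf 1_O$ equals zero or the indicator of a half-space.

Repeating this reduction, every function of $x_S$ agrees on $B$ with a sum of bivariate functions of these variables. By (ii) it then agrees on $B$ with a member of $V_S$. Together with (i), this shows that $B$ is a hereditary basis for any supports.

Let $h\in K_\sigma$ vanish on $B$. Let $h_{ij}(x_i,x_j)$ be the reduced cost, with respect to $B_{ij}$, of the restriction of $h$ to $\Pi_{ij}$. By Theorem 2.1, $h_{ij}\ge0$. On $\Pi_{ij}$, the difference $h-h_{ij}$ belongs to $V_{ij}$ and vanishes on $R_{ij}$, so it is additive there.

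Thus $h-\sum_{i<j}h_{ij}$ vanishes on $B$ and is additive on every $\Pi_{ij}$. It has the same three-variable divided differences as $h$. Lemma 4.1 gives $h\ge\sum_{i<j}h_{ij}\ge0$. □

Conditions (ii) and (iii) involve at most three variables, so we also have the following.

**Corollary 4.1.** *If $d\ge3$ and all $n_i\ge3$, a hereditary basis is universal if and only if all its three-dimensional projections are universal.*

## 5 Existence of Hereditary Universal Bases

Throughout this section $d\ge3$ and all $n_i\ge3$. We identify the corners of a box with $\{-1,1\}^d$.

**Theorem 5.1.** *(a) Let $C$ be a maximum class on the corners of $Z$. For each $i$, choose an edge of $C$ in direction $i$, and let $\Lambda_i$ be the line containing it. Then $C\cup\Lambda_1\cup\dots\cup\Lambda_d$ is a hereditary universal basis for the pattern in which $\sigma_T$ is the parity of $C$ on $T$ and $\sigma_{ij}$ is the $j$-th coordinate of the $i$-th edge.*

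*(b) Conversely, if $\sigma$ has a hereditary universal basis, then the signs $\sigma_T$ are the parities of a maximum class.*

*Proof.* (a) The set has $|C|+\sum_i(n_i-2)=r$ points. Its projection on a pair consists of the four corners and two full sides, and it is a kite for the stated signs. Let $w$ be the corner of $Z_T$ opposite to $f^T$. All octants at $w$ have sign $\sigma_T$. They miss the set, because $\prod_{i\in T}(x_i-w_i)$ vanishes on $C$ and hence on the lines. Theorem 4.1 applies.

(b) By Lemma 3.3, $w^T$ is a corner of $J_T$. The opposite corner $f^T$ satisfies $\prod_{i\in T}f^T_i=\sigma_T$. Let $C$ be the set of corners of $J$ at which all $\omega_T$ vanish. It omits every $f^T$ and contains the four corners of each $\Pi_{ij}\cap J$. So no nonzero multilinear polynomial of degree at most two vanishes on $C$. Hence $|C|\ge1+d+\binom d2$, and $C$ is a maximum class. □

For $d=3$, a maximum class is the cube minus one corner. The three-dimensional bases of Hou and Prékopa are the instances of (a) in which the three lines form a path or a star. There are $24+8$ such triples of lines, and they account for 64 sign patterns.

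The next construction places no restriction on the signs $\sigma_{ij}$.

**Theorem 5.2.** *Let $\sigma_T=1$ for all $T$, let the $\sigma_{ij}$ be arbitrary, and translate $Z$ so that $\min Z_i=0$. Let $a_{ij}$ be the least positive element of $Z_i$ if $\sigma_{ij}=1$, and the greatest if $\sigma_{ij}=-1$. Then the coordinate axes and the points $a_{ij}e_i+a_{ji}e_j$, $i<j$, form a hereditary universal basis. Here $e_i$ is the $i$-th unit vector.*

*Proof.* The set has $r$ points and satisfies (iii) with $w=0$. If $\sigma_{ij}=\sigma_{ji}=1$, then $B_{ij}$ is the hook. If both signs are $-1$, reflecting both variables gives the kite with $(a,c)=(x_1,y_1)$. If $\sigma_{ij}=1$ and $\sigma_{ji}=-1$, reflecting $x_i$ gives the kite with $(a,c)=(x_{m-1},y_1)$. The remaining case is symmetric. □

By reflection, this covers every pattern with $\sigma_T=\prod_{i\in T}\varepsilon_i$ for some signs $\varepsilon_i$.

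We need one more lemma to show that some patterns have no hereditary universal basis. For such a basis, with $f^T$ as in the proof of Theorem 5.1(b), call $T=\{i,j,l\}$ *critical at $i$* if $f^T_j=\sigma_{ij}$ and $f^T_l=\sigma_{il}$.

**Lemma 5.1.** *If $T=\{i,j,l\}$ is critical at $i$, then $I_{ij}=I_{il}$ consists of two points, and $w_i^T$ is an end of $Z_i$. Moreover, $f_i^T$ is the same for all triples critical at $i$.*

*Proof.* Reflect so that $f^T=(1,1,1)$. Then $\sigma_{ij}=\sigma_{il}=\sigma_T=1$, and the coordinates of $w=w^T$ are the lower ends of the corresponding intervals.

If $I_{ij}\subsetneq I_{il}$, some point of $R_{ij}$ has $x_i$ strictly inside $I_{il}$ and $x_l=w_l$. This contradicts (F2). By symmetry $I_{ij}=I_{il}$. By (F2), an interior value of this interval would give a point of $B$ in a positive octant, contrary to (iii).

If $w_i>\min Z_i$, the negative octant $\{x_i<w_i,\ x_j>w_j,\ x_l>w_l\}$ misses $B$ by (F2). This is also contrary to (iii), since every half-space meets $B$.

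Finally, the two-point intervals arising from two critical triples overlap, so they coincide. As $n_i\ge3$, this interval contains only one end of $Z_i$. □

**Theorem 5.3.** *Every sign pattern has a hereditary universal basis if and only if $d\le4$.*

*Proof.* For $d=3$, the sign $\sigma_T$ is a product $\varepsilon_1\varepsilon_2\varepsilon_3$. For $d=4$, the signs $\varepsilon_i=\prod_{T\ni i}\sigma_T$ satisfy $\prod_{i\in T}\varepsilon_i=\sigma_T$ for all $T$. So Theorem 5.2 applies in both cases.

By projection, it remains to give one counterexample with $d=5$. Index the variables by the integers modulo 5. Put $\sigma_{pq}=-1$ if $p-q=\pm1$, and $\sigma_{pq}=1$ otherwise. Put $\sigma_T=\sigma_{pq}$ if $\{p,q\}$ is the complement of $T$. This pattern is preserved by translating or negating the subscripts. It is also preserved by doubling the subscripts and reflecting all variables. Suppose that it has a hereditary universal basis $B$, with maximum class $C$.

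Fix $p$, let $S$ be the set of the other four subscripts, and put $v^p=(\sigma_{pj})_{j\in S}$. Represent a corner of the $S$-cube by the set of places where it agrees with $v^p$. For $q\in S$ we have $\prod_{j\in S-q}v^p_j=\sigma_{S-q}$. So $f^{S-q}$ agrees with $v^p$ either in all three places or in exactly one place, which we denote by $a_p(q)$. The corners extending $f^{S-q}$ form the edge $\{S-q,S\}$ in the first case and the edge $\{\{a_p(q)\},\{a_p(q),q\}\}$ in the second.

These four edges have different directions and lie among the five corners outside $C_S$. They therefore form a tree on five vertices, and so they are all of the same kind. Call $p$ *exceptional* if they are of the first kind.

If $p$ is not exceptional, then $a_p:S\to S$ has no fixed point. Suppose it has $k$ values and $c$ two-cycles. Counting vertices gives $k+4-c=5$. Since $2c\le k$ and $k\ge2$, the map has exactly two values, and it interchanges them.

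Write $a_p(q)=p+\mu_{pq}(q-p)$ with $\mu_{pq}\in\{2,3,4\}$. On the complement of $\{p,q\}$, the vectors $v^p$ and $v^q$ agree only at $p+3(q-p)$. Comparing both with the omitted vector gives two facts.

- If $q$ is exceptional, then $p$ is not, and $\mu_{pq}=3$.
- If neither is exceptional, then $\mu_{pq}=\mu_{qp}\in\{2,4\}$.

*Case 1: some subscript, say $0$, is exceptional.* For $p\ne0$ we have $a_p(0)=3p$. The other values are as follows.

| $q$ | $2p$ | $3p$ | $4p$ |
|---|---|---|---|
| $a_p(q)$ if $\mu_{pq}=2$ | $3p$ | $0$ | $2p$ |
| $a_p(q)$ if $\mu_{pq}=4$ | $0$ | $4p$ | $3p$ |

Table 5.1

If $\mu_{13}=4$, the values of $a_1$ are 3 and 4, which forces $\mu_{21}=\mu_{12}=2$. So $\mu_{p,3p}=2$ for $p=1$ or for $p=2$. For this $p$ the values of $a_p$ are $3p$ and $0$. Hence $a_p(3p)=0$ and $a_p(4p)=3p$.

On $\{2p,3p,4p\}$, the vector $v^0$ agrees with $v^p$ only at $3p$. It follows that both $\{0,2p,4p\}$ and $\{0,2p,3p\}$ are critical at $0$. Their omitted vectors differ at $0$, contradicting Lemma 5.1.

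*Case 2: no subscript is exceptional.* The two multipliers in the two-cycle of $a_p$ have product 1, so both equal 4. Thus the values of $a_p$ are $p\pm s_p$ for some $s_p\neq0$, and $\mu_{pq}=4$ exactly when $q-p=\pm s_p$. Since $\mu$ is symmetric, $\pm s_p$ does not depend on $p$. Using the doubling symmetry, we may take $s_p=1$. The vectors $f^T$ are then invariant under translation and negation of the subscripts.

Now $a_2(4)=1$, so $f^{\{0,1,3\}}=(-1,-1,1)$. This triple is critical at $0$. By Lemma 5.1 and the invariance, every $I_{ij}$ consists of the two largest points of $Z_i$.

As $\sigma_{02}=\sigma_{20}=1$, the set $B_{02}$ must be a kite. So some $b\in B$ has both $b_0$ and $b_2$ minimal. By (F2), $\sigma_{24}=1$ gives $b_4\le\min I_{42}$, while $\sigma_{04}=-1$ gives $b_4\ge\max I_{40}$. This is impossible, since $I_{42}=I_{40}$ has two points. □

**Theorem 5.4.** *As $d\to\infty$, uniformly in the sizes $n_i\ge3$, the number of sign patterns having a hereditary universal basis is $d^{(1/2+o(1))d^2}$.*

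*Proof.* There are at most $d^{(1+o(1))\binom d2}$ maximum classes (Alon, Moran and Yehudayoff 2015), and there are $2^{d(d-1)}$ choices of the $\sigma_{ij}$. The upper bound follows from Theorem 5.1(b).

For the lower bound we use the construction of Balogh, Mészáros and Wagner (2017) and check that it yields distinct parities. Represent a corner by the set of its positive coordinates. Fix a set $A$ of $\lceil d/\log d\rceil$ subscripts. Start with all sets of size at most two, and replace each pair $\{i,j\}$ disjoint from $A$ by $\{i,j,\alpha_{ij}\}$, where $\alpha_{ij}\in A$ is arbitrary.

On such a triple the resulting family omits the trace $\{i,j\}$. On any other triple $T$ it omits the trace $T$. So it is a maximum class, and its parity is $-1$ precisely on the chosen triples. Theorem 5.1(a) gives at least $|A|^{\binom{d-|A|}2}=d^{(1/2+o(1))d^2}$ different patterns. □

## 6 Applications and Illustrative Examples

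### 6.1 Bounding Expectations

A distribution supported on a universal basis minimizes $E\,g(X)$, among the distributions with the same marginals and covariances, for all $g\in K_\sigma$ at once.

None of these bases is redundant. Let $g$ be interior to $K_\sigma$, for example $g=\sum\sigma_{ij}x_i^2x_j+\sum\sigma_T\prod_{i\in T}x_i$. Then $g-\varepsilon\mathbf 1_{\{x\}}\in K_\sigma$ for small $\varepsilon>0$, so the reduced cost is positive at every point outside a universal basis. If the data come from a distribution with support exactly $B$, then $B$ gives the sharp bound, and every other universal basis gives a strictly smaller one.

**Example 6.1.** Let $Z_1=Z_2=\{0,1,2,3\}$ and $g(x,y)=xy(x+y)$. Let the marginals be $(1,2,3,2)/8$ and $(2,2,2,2)/8$, and let $E(X_1X_2)=7/2$. These are the data of the uniform distribution on the kite
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\ (2,3),\ (3,2),\ (3,3).$$
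This kite gives the sharp bound $17.25$. The basis of Hou and Prékopa has reduced cost $(3-x)(3-y)(x+y)$ and gives $14.25$. The hook has reduced cost $xy(x+y-2)$ and gives $7$.

**Example 6.2.** Under the assumptions of Theorem 5.2, every $g\in K_\sigma$ satisfies
$$E\,g(X)\ \ge\ g(0)+\sum_iE\big(g(X_ie_i)-g(0)\big)+\sum_{i<j}\lambda_{ij}E(X_iX_j),$$
where
$$\lambda_{ij}=\frac{g(a_{ij}e_i+a_{ji}e_j)-g(a_{ij}e_i)-g(a_{ji}e_j)+g(0)}{a_{ij}a_{ji}} .$$
Only $r$ entries of $g$ are used. Taking $X$ constant gives a lower bound for each of the other entries.

### 6.2 A Universal Basis That Is Not Hereditary

**Example 6.3.** Let $d=3$. Let $Z_1$ and $Z_3$ both have ends $0$ and $1$, and let $Z_2=\{y_1<\dots<y_n\}$ with $n\ge3$. Put $\sigma_{12}=\sigma_{13}=\sigma_{31}=-1$, and let the other signs be $1$. Let $B$ consist of the lines $(\cdot,y_1,0)$, $(0,\cdot,0)$, $(0,y_n,\cdot)$ and the points $(1,y_2,0)$, $(1,y_{n-1},1)$, $(1,y_n,1)$.

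A function $h\in K_\sigma$ vanishing on $B$ is concave in $x_1$ and in $x_3$, and convex in $x_2$. Convexity makes $h(1,y,0)$ nonnegative and nondecreasing, and makes $h(1,y,1)$ nonnegative. Since $\sigma_{123}=1$, the difference $h(1,y,1)-h(0,y,1)$ is also nondecreasing. It is zero at $y_n$, so $h(0,y,1)\ge0$. Concavity now gives $h\ge0$ everywhere.

Applied to $\pm h$ with $h\in V$, this shows that the $r$ points of $B$ form a basis. So $B$ is universal. But $|B_{12}|>n_1+n_2$, and $B$ is not hereditary.

## 7 Conclusions

For supports with at least three points each, we have determined all universal bases of problem (1) in two dimensions and all hereditary universal bases in every dimension. Their three-variable signs are exactly the parities of maximum classes. Such bases exist for every sign pattern up to dimension four and for no larger dimension.

Non-hereditary universal bases exist already for $d=3$. We have not classified them, and we do not know whether they cover the patterns left out by Theorems 5.3 and 5.4.
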